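# Restoring Exchangeability with Optimal Transport: The Exact Value of Unlabeled Data under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of conformal prediction rest on exchangeability, which covariate shift destroys. Weights learned from unlabeled test inputs reduce the loss in coverage, but they do not bring exchangeability back. We show that it can be brought back without estimating the likelihood ratio. Given $n$ labeled source points and $m$ unlabeled target points, an online entropic transport algorithm selects $(1-o(1))\min\{m,n/B\}$ source points whose *joint* law approaches that of an i.i.d. labeled target sample in total variation. Here $B$ is the supremum of the unknown ratio. This number is optimal, and nothing is assumed about the labels. For $\beta$-Hölder log-ratios in dimension $d$, such a conversion is possible if and only if $\beta>d/2$. It can be made exact, apart from a vanishing probability of declared failure, if and only if $\beta>d$. Below these thresholds, for $m\asymp n$, the optimal sample sizes are $n^{2\beta/d+o(1)}$ and $n^{\beta/d+o(1)}$.

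## 1 Introduction

Correia and Louizos [1] ask how far unlabeled test data can repair conformal prediction (CP) under distribution shift. They measure the damage by the total coverage gap, and they reduce it by learning weights on the calibration points with optimal transport. They note that learning these weights makes the calibration points dependent, and accept this because the shift has already broken exchangeability.

We ask whether unlabeled data can undo the shift altogether. Can one learn weights in $\{0,1\}$ so that the retained points *are* an i.i.d. sample from the target distribution? This would close the coverage gap for every score and every level at once, and would recover every other guarantee proved for i.i.d. data. Unlabeled data cannot reveal an arbitrary change in the law of $Y$ given $X$, so we study covariate shift.

With a known likelihood ratio bounded by $B$, rejection sampling retains about $n/B$ points. With an estimated ratio, the error accumulates over the retained points. At the usual estimation rate for a $\beta$-Hölder ratio in dimension $d$, the standard plug-in analysis allows only $o(n^{2\beta/(2\beta+d)})$ of them. Our contributions are as follows.

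1. We give an algorithm that trades each unlabeled target point for one labeled source point. Its validity bound holds in finite samples for every source distribution, whenever the log-ratio lies in a reproducing kernel Hilbert space with a mild regularity property.
2. For $\beta>d/2$, it uses asymptotically no more source data than rejection sampling with the true ratio. For $\beta>d$, it is exact. Its consumption of both samples is optimal, including the constants.
3. We prove that both thresholds are sharp, and we determine the optimal exponents below them.

Section 2 gives background. Section 3 states the main results and Section 4 presents the algorithm. Section 5 covers related work, Section 6 discusses limitations, and Section 7 concludes.

## 2 Background

### 2.1 Conformal Prediction

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be a product of Polish spaces, and fix a score $s:\mathcal Z\to\mathbb R$. Given $N$ calibration points, split CP [2] returns the set $\mathcal C_\alpha(x)$ of labels whose score is at most the $K$-th smallest calibration score. We use the randomized version. Ties are broken by independent uniform variables, and $K$ is $(N+1)(1-\alpha)$ rounded at random without bias. The values $K=0$ and $K=N+1$ give $\emptyset$ and $\mathcal Y$.

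For i.i.d. data the coverage is exactly $1-\alpha$. Following [1], the *total coverage gap* at a fresh test point $(X_t,Y_t)\sim Q$ is
$$\Delta=\int_0^1\big|\mathbb P(Y_t\in\mathcal C_\alpha(X_t))-(1-\alpha)\big|\,d\alpha .$$

Under covariate shift, the source $P$ and the target $Q$ satisfy
$$Q(dx,dy)=w(x)P(dx,dy),\qquad w=\frac{e^{h}}{\int e^h\,dP_X},\qquad B=\sup_x w(x).$$
We observe two independent i.i.d. samples: $Z_i=(X_i,Y_i)\sim P$ for $i\le n$, and $X'_j\sim Q_X$ for $j\le m$. Both $P$ and $h$ are unknown.

### 2.2 Entropic Optimal Transport

Given a cost $c$ and a potential $F$, an entropic transport plan sends a target point $x'$ to the law proportional to
$$e^{F(x)-c(x,x')}\,P_X(dx).\tag{1}$$
The potential is normally tuned until the transported points have the desired marginal, for example by stochastic gradient ascent on the dual problem [3]. We will run this ascent with a constant step. The potential then never converges, and its fluctuations make the transported points independent.

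## 3 Theoretical Results

We first say what it means to restore exchangeability. All proofs are in Appendix A.

**Definition 3.1 (Selector).** A *selector of size $N$* is a randomized function of the two samples. It returns either a list of $N$ source points with distinct indices, or the symbol $\bot$ ("abort"). If $\mathcal L$ is the law of its output, its *error* is $\mathrm{err}=D_{TV}(\mathcal L,Q^N)$. It is *exact* if
$$\mathcal L(A)\le Q^N(A)\qquad\text{for every measurable }A\subseteq\mathcal Z^N .$$

The output of an exact selector can be coupled with an i.i.d. sample from $Q$ so that it equals either that sample or $\bot$. Its error is its abort probability.

On $\bot$ we make a vacuous statement, such as $\mathcal C_\alpha=\mathcal Y$. Every i.i.d. bound on the probability of failure, or on an expected nonnegative loss that vanishes for vacuous statements, then holds for an exact selector *with no correction*. Examples are marginal coverage, training-conditional coverage [4], and false discovery rate control with conformal p-values [5]. For a general selector, these three guarantees hold up to an additive $\mathrm{err}$.

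In this section $\mathcal X=[0,1]^d$. Let $\mathcal H(\beta,R)$ be the set of functions whose derivatives up to order $r=\lceil\beta\rceil-1$ are bounded by $R$, and whose derivatives of order $r$ are $(\beta-r)$-Hölder with constant $R$. Fix $\kappa\ge2$. Let $\mathcal M_\beta$ be the set of pairs $(P,Q)$ such that $h\in\mathcal H(\beta,R)$ and $P_X$ has a density with values in $[1/\kappa,\kappa]$. This density need not be smooth, and the law of $Y$ given $X$ is arbitrary. Constants may depend on $d,\beta,R,\kappa$.

### 3.1 Restoring Exchangeability at the Optimal Rate

**Theorem 3.2.** *Let $\beta>d/2$. There are constants $C,q>0$, and selectors of size $N$ for all $n,m\ge N$, with the following properties.*

*(a) For every $(P,Q)\in\mathcal M_\beta$ with $n\ge(1+CN^{-q})BN$, we have $\mathrm{err}\le CN^{-q}$.*

*(b) For every distribution $P$, every $h\in\mathcal H(\beta,R)$ and every measurable $A\subseteq\mathcal Z^N$, we have $\mathcal L(A)\le Q^N(A)+CN^{-q}$.*

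*(c) If $\beta>d$, the selectors can also be chosen exact for every $P$ and every $h\in\mathcal H(\beta,R)$.*

So one unlabeled target point and $B$ labeled source points buy one labeled target point. Neither price can be lowered.

**Proposition 3.3.** *Fix $\varepsilon>0$ and $(P,Q)\in\mathcal M_\beta$ with $h\in\mathcal H(\beta,R')$ for some $R'<R$. Consider any selectors of sizes $N\to\infty$.*

*(a) If $n\le(1-\varepsilon)BN$, then $\mathrm{err}\to1$.*

*(b) If $m\le(1-\varepsilon)N$, then, whatever $n$ is, the sum of the errors at the log-ratios $h(x)$ and $h(x)+x_1/\sqrt N$ stays bounded away from zero.*

### 3.2 Sharp Smoothness Thresholds

**Theorem 3.4.** *Let $m\asymp n\to\infty$.*

*(a) Let $\beta\le d/2$. There are selectors with $\sup_{\mathcal M_\beta}\mathrm{err}\to0$ whenever $N\le n^{2\beta/d}/\log^Cn$. Conversely, $\sup_{\mathcal M_\beta}\mathrm{err}\to0$ forces both $N=o(n)$ and $N\le n^{2\beta/d+o(1)}$.*

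*(b) Let $\beta\le d$. For selectors that are exact on $\mathcal M_\beta$, the same statements hold with $\beta/d$ in place of $2\beta/d$.*

The converse in (a) also holds for procedures that may synthesize new points and labels (Remark A.4). For $m\asymp n$, the largest attainable $N$ is therefore as follows.

| Smoothness | Vanishing error | Exact, with vanishing abort probability |
|---|---|---|
| $\beta\le d/2$ | $n^{2\beta/d+o(1)}$, and $o(n)$ | $n^{\beta/d+o(1)}$ |
| $d/2<\beta\le d$ | $(1+o(1))\min\{m,n/B\}$ | $n^{\beta/d+o(1)}$, and $o(n)$ |
| $\beta>d$ | $(1+o(1))\min\{m,n/B\}$ | $(1+o(1))\min\{m,n/B\}$ |

## 4 Learning the Selection

The algorithm behind Theorem 3.2 works on a general input space. Let $\phi=(\phi_\ell)_{\ell\ge1}$ be bounded continuous features on $\mathcal X$, and put
$$F_v(x)=\sum_\ell v_\ell\phi_\ell(x),\qquad g_v(x)=\exp\!\big(F_v(x)-\tfrac12\|\phi(x)\|_2^2\big).$$
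Write $\gamma_\theta=\bigotimes_\ell\mathcal N(\theta_\ell,1)$. We assume that $\sum_\ell\phi_\ell^2$ converges uniformly, and that $F_\xi$ converges uniformly for $\gamma_0$-almost every $\xi$. The shift model is $h=F_\theta$ for an unknown $\theta\in\ell^2$. In other words, $h$ lies in the Hilbert space of the kernel $\langle\phi(x),\phi(x')\rangle$.

> **Algorithm 1: Exchange sampler**
>
> **Input:** the two samples, a size $N\le\min\{n,m\}$, and an independent initial state $V_0$.
>
> Draw the first arrival times $\tau_1<\dots<\tau_{n+1}$ of a rate-one Poisson process. Set $W_0\equiv0$.
>
> **For** $j=1,\dots,N$:
> 1. Set $U_j=V_{j-1}+\phi(X'_j)$.
> 2. Let $I_j$ minimize $\big(\tau_i-W_{j-1}(X_i)\big)/g_{U_j}(X_i)$ over the unused indices $i\le n$. Call the minimum $t_j$.
> 3. Set $W_j=W_{j-1}+t_jg_{U_j}$ and $V_j=U_j-\phi(X_{I_j})$.
>
> **Return** $\bot$ if $\sup_xW_N(x)\ge\tau_{n+1}$, and $(Z_{I_1},\dots,Z_{I_N})$ otherwise.

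Step 2 samples from (1) with potential $F_{V_{j-1}}$ and cost $\frac12\|\phi(x)-\phi(x')\|_2^2$. It does so without knowing $P$ and without using up the points it passes over. The update $V_j-V_{j-1}=\phi(X'_j)-\phi(X_{I_j})$ is a stochastic dual gradient step.

The key fact is that $\gamma_\theta$ is an exact stationary law of this recursion, and that in stationarity the state is independent of all past outputs. We cannot start from $\gamma_\theta$, since $\theta$ is unknown. But a wrong start is paid for only once, however many points are selected. We consider two starts.

- **Gaussian start.** Draw $V_0\sim\gamma_0$.
- **Dominated start.** Suppose we know summable bounds $\bar\theta_\ell\ge|\theta_\ell|$. Let $\nu$ be the product of the sub-probability measures $(2\pi)^{-1/2}e^{-(|v|+\bar\theta_\ell)^2/2}\,dv$. Draw $V_0$ from $\nu$, returning $\bot$ with the missing probability.

**Theorem 4.1.** *Let $P$ be arbitrary and $h=F_\theta$. Let $\varepsilon_0$ be the abort probability of Algorithm 1 when $V_0\sim\gamma_\theta$.*

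*(a) With the Gaussian start, $\mathcal L(A)\le Q^N(A)+\|\theta\|_2/2$ for all $A\subseteq\mathcal Z^N$, and $\mathrm{err}\le\varepsilon_0+\|\theta\|_2/2$.*

*(b) With the dominated start, the selector is exact and $\mathrm{err}\le\varepsilon_0+\sum_\ell\bar\theta_\ell$.*

*(c) Take a finite partition of $\mathcal X$ into cells of $P_X$-mass at least $p>0$. Let $\operatorname{osc}(f)$ be the largest oscillation of $f$ within a cell. If $0<\eta\le1/10$ and $n\ge(1+6\eta)BN$, then*
$$\varepsilon_0\le N\,\mathbb P\big(\operatorname{osc}(\log g_U)>\eta\big)+\frac2p\,e^{-\eta^2pN/2},$$
*where $U=V+\phi(X')$ with $V\sim\gamma_\theta$ and $X'\sim Q_X$ independent.*

Multiplying the features by $\sigma$ divides $\theta$ by $\sigma$, so the cost of the start can be made as small as we like. Part (c) controls how fast $\sigma$ may grow with $N$. Theorem 3.2 follows by taking wavelet features. Its two thresholds are the conditions for $\theta$ to lie in $\ell^2$ and in $\ell^1$.

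The effect of the start on marginal coverage is smaller still.

**Corollary 4.2.** *Run split CP on the output of Algorithm 1 with the Gaussian start. For every $P$, $s$ and $\alpha$, the coverage is at least $1-\alpha-\|\theta\|_2/(2\sqrt N)$. Moreover,*
$$\Delta\le\frac{\|\theta\|_2}{2\sqrt N}+e^{\|\theta\|_2^2/2}\sqrt{\varepsilon_0}.$$
*Under the conditions of Theorem 3.2(a), this gives $\Delta\le CN^{-1/2-q}$.*

**Making learned weights valid.** Suppose $\beta>d$, and let $\hat h\in\mathcal H(\beta,R)$ be any estimate of $h$ from independent data. Keep each target point with probability $e^{\min\hat h-\hat h(X')}$. The kept points are i.i.d. inputs from $Q'\propto e^{h-\hat h}P$. Apply Theorem 3.2(c) to them with radius $2R$, aborting if fewer than $N$ remain. The selector is exact for $Q'$, and $dQ/dQ'\propto e^{\hat h}$. Hence weighted CP [6] on the selected points, with the *learned* weights $e^{\hat h}$, has coverage at least $1-\alpha$.

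Here $\sup dQ'/dP\le e^{2\|h-\hat h\|_\infty}$. So on $\mathcal M_\beta$, if $\hat h$ is uniformly consistent and $m\ge2e^{2R}n$, only $o(n)$ calibration points need to be deleted.

## 5 Related Work

Weighted CP is valid when the likelihood ratio is known [6]. With an estimated ratio, the standard bound loses its $L^1$ error [7]; see [8] for recent limit theory. Doubly robust calibration [9] improves on this by also modelling the labels. Gibbs et al. [10] adapt the threshold to a class of shifts, and Park et al. [11] combine rejection sampling with interval estimates of the weights. These methods, like that of [1], each address a particular coverage statement and do not produce an i.i.d. target sample.

The closest earlier goal is that of Thams et al. [12], who resample source data in order to run arbitrary tests in the target domain. They use rejection sampling for known weights, and resamples of size $o(\sqrt n)$ when the weights may be estimated. Jiang et al. [13] select points with a prescribed joint law from an unknown source, for a known target on finitely many attributes. We know of no earlier linear-size selector for an unknown nonparametric shift, and of no earlier result on either threshold. The first threshold parallels the smoothness threshold for asymptotic equivalence of experiments [14, 15].

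Several of our ingredients are borrowed. The auxiliary state is a Gaussian version of Creutz's demon [16], and its independence from past outputs is an analogue of Burke's theorem [17]. The Gaussian conditioning in Lemma A.1 also underlies the proximal sampler [18], randomly localized CP [19], and the rooted measure of Gaussian multiplicative chaos [20]. Smirnov and Vershynin [21] use a stationary auxiliary walk to thin two samples from the same law. Step 2 of Algorithm 1 is the soft local time construction of Popov and Teixeira [22]. The bias correction in Appendix A.5 is in the spirit of higher-order influence functions [23]. Appendix A.6 uses moment matching, as in the lower bounds of [24].

## 6 Discussion

**Choosing $N$.** The algorithm does not use $B$. Choosing $N$ too large leads to an abort and does not affect the validity statements in Theorem 3.2(b,c). One may therefore choose $N$ from an independent pilot sample.

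**Limitations.** We assume covariate shift and a known class containing the log-ratio, and our efficiency results need overlap. Exactness is unconditional: given that no abort occurred, the output is only within $\mathrm{err}$ of $Q^N$. The exponent $q$ is small and has not been optimized. The results concern sample complexity. We have not studied the cost of evaluating the series and the supremum in Algorithm 1, and we report no experiments.

## 7 Conclusion

Under a sufficiently smooth covariate shift, unlabeled data can restore exchangeability. Each unlabeled target point can be exchanged for a labeled one, at the same cost in source data as if the likelihood ratio were known. The smoothness needed is $\beta>d/2$ for approximate restoration and $\beta>d$ for exact restoration.

## A Proofs and Additional Theoretical Results

Positive constants $c$ and $C$ may change from line to line.

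### A.1 The Exchange Sampler

The sequences $v$ for which $F_v$ converges uniformly form a linear space. It contains $\ell^2$ and has full $\gamma_\theta$-measure. For such $v$, the function $g_v$ is continuous and bounded away from $0$ and $\infty$. Write $\bar g_v=g_v/\int g_v\,dP_X$.

**Lemma A.1.** *Let $V\sim\gamma_\theta$ and $X'\sim Q_X$ be independent, and set $U=V+\phi(X')$. Given $U$, draw $Z=(X,Y)$ from $\bar g_UP$. Then $(U-\phi(X),Z)\sim\gamma_\theta\otimes Q$.*

*Proof.* Complete $X'$ to a point $Z'=(X',Y')\sim Q$ independent of $V$. Given $Z'=(x,y)$, the law of $U$ is $\gamma_{\theta+\phi(x)}$. By the Cameron–Martin formula, its density with respect to $\gamma_\theta$ is
$$\exp\Big(\sum_\ell(u_\ell-\theta_\ell)\phi_\ell(x)-\tfrac12\|\phi(x)\|_2^2\Big)=g_u(x)\,e^{-h(x)}.$$
Since $Q\propto e^hP$, the law of $(U,Z')$ is proportional to $g_u(x)\,\gamma_\theta(du)\,P(dz)$. So the conditional law of $Z'$ given $U$ is $\bar g_UP$, and $(U,Z)$ has the same law as $(U,Z')$. Hence $(U-\phi(X),Z)$ has the same law as $(V,Z')$. ∎

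Extend $(Z_i,\tau_i)$ to an infinite sequence. The *unlimited run* is Algorithm 1 with the minimum taken over all unused $i\ge1$, and with no abort. Denote its outputs by $\tilde Z_j=(\tilde X_j,\tilde Y_j)$, and put $E_j=t_j\int g_{U_j}\,dP_X$. Let $\mathcal G_j$ be generated by $V_0$, by $X'_1,\dots,X'_j$, and by $(\tilde Z_i,t_i)_{i<j}$.

**Lemma A.2** (soft local times; cf. [22]). *In the unlimited run, given $\mathcal G_j$, the variables $\tilde Z_j$ and $E_j$ are independent, with laws $\bar g_{U_j}P$ and $\mathrm{Exp}(1)$. Algorithm 1 returns the output of the unlimited run if that run has $\sup W_N<\tau_{n+1}$, and returns $\bot$ otherwise.*

*Proof.* Let $\Pi_j=\{(Z_i,\tau_i-W_j(X_i)):i\text{ unused after step }j\}$. We show by induction that, given $\mathcal G_j$, the process $\Pi_{j-1}$ is Poisson with intensity $P\otimes\mathrm{Leb}$ on $\mathcal Z\times\mathbb R_+$. This is clear for $j=1$.

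The map $(z,\tau)\mapsto(z,\tau/g_{U_j}(x))$ turns $\Pi_{j-1}$ into a Poisson process of rate $\int g_{U_j}\,dP_X$ with i.i.d. marks from $\bar g_{U_j}P$. Its first point is $(\tilde Z_j,t_j)$, which gives the stated laws. The later points, shifted back by $t_j$, form an independent copy of the same process. The inverse map sends them to $\Pi_j$, which completes the induction.

Suppose that either run has $\sup W_N<\tau_{n+1}$. In that run, every $i>n$ satisfies $\tau_i>W_j(X_i)$ for all $j$, so its ratio in Step 2 exceeds $t_j$. The two runs therefore coincide. ∎

**Proof of Theorem 4.1(a,b).** Suppose first that $V_0\sim\gamma_\theta$. By Lemma A.2, the unlimited run generates $(V_j,\tilde Z_j)$ from $V_{j-1}$ by the transition of Lemma A.1, whatever the earlier outputs were. By induction,
$$(\tilde Z_1,\dots,\tilde Z_j,V_j)\sim Q^j\otimes\gamma_\theta .\tag{2}$$
So Algorithm 1 started from $\gamma_\theta$ is exact and has error $\varepsilon_0$.

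For fixed $(P,Q)$, the algorithm is a Markov kernel from $V_0$ to the output. We have $\mathrm{KL}(\gamma_0\|\gamma_\theta)=\|\theta\|_2^2/2$, so Pinsker's inequality gives $D_{TV}(\gamma_0,\gamma_\theta)\le\|\theta\|_2/2$. This proves (a).

For (b), the inequality $|v-\theta_\ell|\le|v|+\bar\theta_\ell$ shows that the $\ell$-th factor of $\nu$ is dominated by $\mathcal N(\theta_\ell,1)$. Thus $\nu\le\gamma_\theta$ on cylinder sets, and on all measurable sets by the monotone class theorem. Markov kernels preserve this order, which gives exactness. With $\Phi$ the standard normal CDF, the $\ell$-th factor has mass $2\Phi(-\bar\theta_\ell)\ge1-\bar\theta_\ell$. So the start aborts with probability at most $\sum_\ell\bar\theta_\ell$. By domination, a later abort has probability at most $\varepsilon_0$. ∎

**Proof of Theorem 4.1(c).** Consider the unlimited run from $\gamma_\theta$, in which $W_N=\sum_jE_j\bar g_{U_j}$. For a cell $A$, put
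$$\pi_j=\int_A\bar g_{U_j}\,dP_X,\qquad H_A=\sum_{j\le N}E_j\pi_j,\qquad N_A=\sum_{j\le N}\mathbf 1(\tilde X_j\in A),\qquad\mu_A=BNP_X(A).$$
By Lemma A.2,
$$\mathbb E\big[e^{\eta E_j\pi_j}(1-\eta)^{\mathbf 1(\tilde X_j\in A)}\,\big|\,\mathcal G_j\big]=\frac{1-\eta\pi_j}{1-\eta\pi_j}=1 .$$
Hence $\mathbb E[e^{\eta H_A}(1-\eta)^{N_A}]=1$. By (2), $N_A$ is binomial with mean at most $\mu_A$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\,e^{\eta H_A/2}\le\big(\mathbb E(1-\eta)^{-N_A}\big)^{1/2}\le e^{\eta(1+2\eta)\mu_A/2}.$$
By Markov's inequality and $B\ge1$,
$$\mathbb P\big(H_A\ge(1+3\eta)\mu_A\big)\le e^{-\eta^2pN/2}.$$
There are at most $1/p$ cells. Also, $\mathbb P(\tau_{n+1}\le(1-\eta)n)\le e^{-\eta^2n/2}$, and each $U_j$ has the law of $U$.

So, outside an event of the probability stated in (c), none of these deviations occurs and $\operatorname{osc}(\log g_{U_j})\le\eta$ for all $j$. Then, for every cell $A$ and every $x\in A$,
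$$W_N(x)\le\frac{e^\eta H_A}{P_X(A)}\le e^\eta(1+3\eta)BN\le(1-\eta)n<\tau_{n+1}.$$
We used $e^\eta(1+3\eta)\le(1-\eta)(1+6\eta)$, valid for $\eta\le1/10$. ∎

### A.2 Proof of Theorem 3.2

Extend $h$ to $\mathbb R^d$ and expand it in sufficiently regular, compactly supported wavelets, normalized in the supremum norm [25, Section 4.3]. This gives fixed functions $\psi_{l,r}$ on $[0,1]^d$, at most $C2^{ld}$ of them at level $l\ge0$, such that
$$\sum_r|\psi_{l,r}(x)|\le C,\qquad\sum_r|\psi_{l,r}(x)-\psi_{l,r}(\tilde x)|\le C2^l|x-\tilde x|.$$
Every $h\in\mathcal H(\beta,R)$ equals $\sum h_{l,r}\psi_{l,r}$ with $|h_{l,r}|\le C2^{-l\beta}$.

Choose $\zeta\in(0,1]$ with $\beta-\zeta>d/2$. For part (c), require $\beta-\zeta>d$. Put
$$q=\frac{\zeta}{12d},\qquad\sigma=N^q,\qquad\phi_{l,r}=\sigma2^{-l\zeta}\psi_{l,r}.$$
Then $h=F_\theta$ with $|\theta_{l,r}|\le\bar\theta_{l,r}:=C\sigma^{-1}2^{-l(\beta-\zeta)}$. Summing over levels gives $\|\theta\|_2\le C/\sigma$. In case (c), it also gives $\sum\bar\theta_{l,r}\le C/\sigma$.

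For $\xi\sim\gamma_0$ and $M\ge1$, a union bound gives
$$\mathbb P\big(|\xi_{l,r}|>M(l+1)\text{ for some }l,r\big)\le Ce^{-M^2/4}.\tag{3}$$
If $|v_{l,r}|\le M(l+1)$ for all $l,r$, then $F_v$ converges uniformly, and
$$|F_v(x)-F_v(\tilde x)|\le C\sigma M\sum_l(l+1)2^{-l\zeta}\min\{1,2^l|x-\tilde x|\}\le C\sigma M|x-\tilde x|^{\zeta/2}.\tag{4}$$
The series $\sum\phi_{l,r}^2$ also converges uniformly, so the assumptions of Section 4 hold.

To bound $\varepsilon_0$, write $U=\theta+\xi+\phi(X')$. Then
$$\log g_U(x)-\log g_U(\tilde x)=F_v(x)-F_v(\tilde x),\qquad v=U-\tfrac12\big(\phi(x)+\phi(\tilde x)\big).$$
Outside the event (3) with $M=\sigma$, we have $|v_{l,r}|\le C\sigma(l+1)$ for all $x,\tilde x$.

Partition $[0,1]^d$ into equal cubes of side $\asymp N^{-1/(2d)}$, so that $p\ge cN^{-1/2}$. By (4),
$$\operatorname{osc}(\log g_U)\le C\sigma^2N^{-\zeta/(4d)}=CN^{-q}=:\eta .$$
Since $q\le1/12$, we have $\eta^2pN\ge cN^{1/3}$. For $n\ge(1+6\eta)BN$, Theorem 4.1(c) yields
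$$\varepsilon_0\le CNe^{-N^{2q}/4}+C\sqrt N\,e^{-cN^{1/3}}\le Ce^{-N^q}.\tag{5}$$
The finitely many $N$ with $\eta>1/10$ are absorbed into $C$. Theorem 4.1(a) now proves parts (a) and (b). For $\beta>d$, Theorem 4.1(b) proves all three parts with the dominated start. ∎

### A.3 Proof of Corollary 4.2

Let $\mathrm{cov}(z)$ be the coverage of split CP calibrated on $z\in\mathcal Z^N$. Suppose $z\sim Q^N$, and fix $K$. The coverage given $z$ and its tie-breaking variables is distributed as the $K$-th of $N$ uniform order statistics, and is constant if $K\in\{0,N+1\}$.

A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ [26]. By Jensen's inequality, $\mathrm{cov}(z)-(1-\alpha)$ is therefore centered and sub-Gaussian with proxy $1/(4N)$.

By (2) and data processing, the output of the unlimited run from $\gamma_0$ has relative entropy at most $\|\theta\|_2^2/2$ with respect to $Q^N$. The Donsker–Varadhan inequality places its expected coverage within $\|\theta\|_2/(2\sqrt N)$ of $1-\alpha$.

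Aborting can only raise the coverage, and by at most the abort probability. Since $\int(d\gamma_0/d\gamma_\theta)^2d\gamma_\theta=e^{\|\theta\|_2^2}$, Cauchy–Schwarz bounds that probability by $e^{\|\theta\|_2^2/2}\sqrt{\varepsilon_0}$. The last claim follows from $\|\theta\|_2\le CN^{-q}$ and (5). ∎

### A.4 Proof of Proposition 3.3

(a) The set $A=\{w>(1-\varepsilon/2)B\}$ has $P_X(A)>0$. The source sample has at most $(1-\varepsilon)BNP_X(A)+o_P(N)$ points in $A$. A sample from $Q^N$ has at least $(1-\varepsilon/2)BNP_X(A)-o_P(N)$. Counting the points in $A$ separates $\mathcal L$ from $Q^N$.

(b) Let $\varsigma^2>0$ be the variance of the coordinate $x_1$ under $Q$. The log-likelihood ratio of $N$ draws from the two targets converges in law to $\mathcal N(-\varsigma^2/2,\varsigma^2)$. So the distance between the two product laws tends to $2\Phi(\varsigma/2)-1$. In the same way, the distance between the two laws of the observed data is at most $2\Phi(\varsigma\sqrt{1-\varepsilon}/2)-1+o(1)$. A selector cannot increase this distance, and the triangle inequality gives the claim. ∎

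### A.5 Selection below the Thresholds

We prove the existence claims of Theorem 3.4. The method is rejection sampling with a fresh, nearly unbiased estimate of $w$ for each candidate. Partition $[0,1]^d$ into $k\asymp n/\log^5n$ equal cubes, and put $\rho=k^{-\beta/d}$.

**Local approximation.** On a cell $A$, let $\mathbf b(x)$ list the monomials of degree less than $\beta$, in coordinates rescaled to the unit cube. Define
$$\Sigma=k\int_A\mathbf b\mathbf b^\top dP_X,\qquad\mu=k\int_A\mathbf b\,dQ_X .$$
By the density bounds, we can multiply $\mathbf b$ by a known constant so that the eigenvalues of $\Sigma$ lie in $[c,1]$. Taylor's theorem gives $w=\mathbf b^\top\vartheta+O(\rho)$ on $A$ for some vector $\vartheta$. Hence $\mu=\Sigma\vartheta+O(\rho)$ and $\mathbf b^\top\Sigma^{-1}\mu=w+O(\rho)$. For $J=\lceil C\log n\rceil$, the Neumann series gives
$$\mathbf b(x)^\top\sum_{j=0}^J(I-\Sigma)^j\mu=w(x)+O(\rho),\qquad x\in A .$$

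**A bounded estimator.** Let $t=\log^2n$. A *batch* is a pair of independent Poisson processes with intensities $tkP_X$ and $tkQ_X$. Sum $\mathbf b\mathbf b^\top/t$ over its source points in $A$, and $\mathbf b/t$ over its target points in $A$. This gives unbiased estimates $\hat\Sigma$ and $\hat\mu$. From a group of $J+1$ independent batches, form
$$\hat w(x)=\mathbf b(x)^\top\sum_{j=0}^J(I-\hat\Sigma_j)\cdots(I-\hat\Sigma_1)\,\hat\mu_0 .$$
Independence gives $\mathbb E\hat w(x)=w(x)+O(\rho)$ and $\mathbb E\hat w(x)^2\le C^J$.

Fix a small constant $\epsilon$. By Bernstein's inequality, all the estimates are within $\epsilon$ of their means, except with probability $CJe^{-ct}$. On that event, the $j$-th matrix product differs from $(I-\Sigma)^j$ by at most $j\epsilon(1-c+\epsilon)^{j-1}$. Hence $|\hat w-w|\le C\epsilon+O(\rho)$.

Since $e^{-2R}\le w\le e^{2R}$, this places $\hat w$ in $[0,\bar w]$ with $\bar w=2e^{2R}$. By Cauchy–Schwarz, clipping $\hat w$ to this interval changes its mean by at most $(C^J\cdot CJe^{-ct})^{1/2}=O(\rho)$.

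**The selector.** Suppose first that data are unlimited. Examine i.i.d. candidates from $P$. The $i$-th candidate to fall in a cell uses the $i$-th group of batches, restricted to that cell. Accept it with probability equal to the clipped estimate divided by $\bar w$.

Restrictions of a Poisson process to different cells are independent. So, given the candidates, their estimates are independent. The accepted points are therefore i.i.d. from a law $\tilde Q$ with $|d\tilde Q/dQ-1|\le C\rho$.

Let $N\le k$. With probability $1-o(1)$, the first $\lceil2\bar wk\rceil$ candidates contain $N$ acceptances, and no cell contains more than $\log n$ of these candidates. The latter holds because each cell count is binomial with bounded mean. So $\lceil\log n\rceil$ groups suffice, and they contain $O_P(k\log^4n)=o_P(n)$ points.

Take the candidates from one half of the source sample. Build the batches from the other half and from the target sample. Abort if any supply runs out. The bound $\chi^2(\tilde Q^N\|Q^N)\le(1+C^2\rho^2)^N-1$ gives
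$$\mathrm{err}\le C\sqrt N\rho+o(1).$$
If we also abort independently with probability $1-(1+C\rho)^{-N}$, the selector is exact on $\mathcal M_\beta$ and
$$\mathrm{err}\le CN\rho+o(1).$$
These bounds are uniform over $\mathcal M_\beta$. In the ranges stated in Theorem 3.4, we have $N\le k$ and the relevant bound tends to zero. ∎

### A.6 Lower Bounds

**Proposition A.3.** *Fix an integer $L\ge1$, and let $N\to\infty$ with $N\le n$. Put $\bar n=\max\{n,m\}$ and $k_0=\bar n(\bar n/N)^{1/L}$. There is $c_L>0$ such that every selector satisfies*
$$\sup_{\mathcal M_\beta}\mathrm{err}\ge c_L\min\{1,Nk_0^{-2\beta/d}\}-o(1),\tag{6}$$
*and every selector that is exact on $\mathcal M_\beta$ satisfies*
$$\sup_{\mathcal M_\beta}\mathrm{err}\ge c_L\min\{1,Nk_0^{-\beta/d}\}-o(1).\tag{7}$$

This implies the converses in Theorem 3.4. If $N\asymp n$ along a subsequence, then $k_0\asymp n$. In that case (6) stays positive for $\beta\le d/2$, and (7) stays positive for $\beta\le d$. The exponents follow because $k_0\le\bar n^{1+1/L}$ and $L$ is arbitrary.

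*Proof.* The idea is that a selector can react to the shift in a cell only if it sees both a source point and a target point there. An unknown rough source density distorts how often this happens, and sparsely populated cells cannot correct the distortion.

**Construction.** Fix a set $\mathcal A$ of $L$ distinct numbers in $[1,2]$. By invertibility of the Vandermonde matrix, there is $\chi:\mathcal A\to[-1,1]$ with
$$3\delta:=\frac{\sum_{a}a\chi(a)}{\sum_aa}>0,\qquad\sum_aa^j\chi(a)=0\quad(2\le j\le L).$$
Let $f$ be a smooth function supported inside $(0,1)^d$, with $|f|\le1$, $\int f=0$ and $v:=\int f^2>0$. Let $\epsilon>0$ be a small constant depending on $L$, $\delta$ and $v$.

Let $k$ be the smallest $d$-th power such that $\lambda:=2\bar n/k$ satisfies $k\lambda^{L+1}\le\epsilon N$. Then $k\asymp k_0$ and $2N/k\le\lambda\le\epsilon^{1/L}$. Split $[0,1]^d$ into $k$ equal cubes, and let $f_A$ be $f$ rescaled to the cube $A$. For $u\in[-1,1]^k$, define
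$$w_u=1+\rho\sum_Au_Af_A,\qquad\rho=c\,k^{-\beta/d}.$$
For small $c$, we have $\rho\le1/2$ and $\log w_u\in\mathcal H(\beta,R)$.

Draw $a_A\in\mathcal A$ independently, with probabilities proportional to $e^{2\lambda a}$. Let $P_X$ have density proportional to $a_A$ on $A$, and let the label be constant. Then $\int w_u\,dP_X=1$. With $Q_u=w_uP$, the pair $(P,Q_u)$ lies in $\mathcal M_\beta$.

**Poissonization.** Replace the two samples by Poisson processes with intensities $\lambda ka_A$ and $\lambda ka_Aw_u(x)$ on $A$. Each has total mean at least $2\bar n$. Run the selector on random subsamples of sizes $n$ and $m$, and abort if there are too few points. This preserves exactness and adds $o(1)$ to the error.

Let $n_A$ be the total number of source and target points in $A$. The likelihood of this cell is proportional to
$$e^{-2\lambda a_A}a_A^{n_A}\prod_{x'\in A}w_u(x'),$$
where the product is over target points. Below, $u$ is either zero or a vector of independent signs. In both cases, given the data and the output, all the variables $a_A,u_A$ are independent. The posterior of $a_A$ is proportional to $a^{n_A}$, so
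$$\mathbb E[\chi(a_A)\mid\text{data, output}]=0\qquad\text{if }2\le n_A\le L.\tag{8}$$
The crowded cells are controlled by $\Gamma=\sum_An_A^2\mathbf 1(n_A>L)$. Its terms are independent, and $n_A\sim\mathrm{Poisson}(2\lambda a_A)$ given $a_A$. Thus
$$\mathbb E\Gamma+\operatorname{Var}\Gamma\le C_Lk\lambda^{L+1}\le C_L\epsilon N.\tag{9}$$

**An ideal sample.** For a list of $N$ points $x_i$, let $A_i$ be the cell of $x_i$. Let $\mathcal J$ be the set of $i$ for which no other point of the list lies in $A_i$. Put $S=\sum_{i\in\mathcal J}\chi(a_{A_i})$.

If the list is drawn from $Q_u^N$, the cells $A_i$ are i.i.d. given $a$, with probabilities proportional to $a_A$. By the law of large numbers,
$$\frac1N\sum_{i\le N}\chi(a_{A_i})=\frac{\mathbb E[a\chi(a)]}{\mathbb E[a]}+o_P(1).$$
The ratio on the right tends to $3\delta$ as $\lambda\to0$. Given $a$, the number $N-|\mathcal J|$ has mean at most $2N^2/k\le\lambda N$, and variance $O(N)$ by bounded differences. For small $\epsilon$ we conclude that
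$$S\ge\delta N\quad\text{with probability }1-o(1).\tag{10}$$

**Proof of (6).** Let the $u_A$ be independent fair signs. Define
$$T=\sum_{i\in\mathcal J}\chi(a_{A_i})\,u_{A_i}f_{A_i}(x_i),$$
with $T=0$ on $\bot$.

For an ideal sample, condition on $a$, $u$ and the cells $A_i$. The terms are then independent and bounded by one, with means $\rho v\chi(a_{A_i})$. By (10),
$$\mathbb E_{\rm ideal}T\ge(\delta v-o(1))\rho N,\qquad\mathbb E_{\rm ideal}T^2\le N+\rho^2N^2 .$$

For the selector, condition on the data and the output. The terms are again independent and bounded by one. Each cell $A_i$ contains a source point. If it contains no target point, then $u_{A_i}$ has posterior mean zero. Otherwise $n_{A_i}\ge2$, and by (8) the term has mean zero unless $n_{A_i}>L$. In every case,
$$\big|\mathbb E[u_A\mid\text{data}]\big|=\Big|\tanh\sum_{x'\in A}\operatorname{artanh}\big(\rho f_A(x')\big)\Big|\le2\rho n_A .$$
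So the conditional mean of $T$ is at most $2\rho\Gamma$ in absolute value. By (9),
$$|\mathbb E_{\rm sel}T|\le2C_L\epsilon\rho N,\qquad\mathbb E_{\rm sel}T^2\le C(N+\rho^2N^2).$$

For small $\epsilon$ and large $N$, the two means differ by at least $\delta v\rho N/2$. By Cauchy–Schwarz,
$$(\mathbb E_{\rm ideal}T-\mathbb E_{\rm sel}T)^2\le2D_{TV}\cdot\big(\mathbb E_{\rm ideal}T^2+\mathbb E_{\rm sel}T^2\big).$$
Here $D_{TV}$ is the distance between the two joint laws of $(a,u,\text{output})$, which equals the error averaged over $(a,u)$. It is therefore at least $cN\rho^2/(1+N\rho^2)$. This proves (6).

**Proof of (7).** Generate the data with $u=0$. Exactness lets us choose an alternative *after* seeing the output. Put
$$u^*_{A_i}=-\chi(a_{A_i})\operatorname{sign}f_{A_i}(x_i)\quad\text{for }i\in\mathcal J,$$
and $u^*_A=0$ on all other cells. Define
$$D=\sum_{x'}\log w_{u^*}(x')-\sum_{i\le N}\log w_{u^*}(x_i).$$

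Fix $a$. Then $u^*$ is a function of the output and takes finitely many values. Let $\Omega_u\subseteq\mathcal Z^N$ be the set on which $u^*=u$, and let $\mathcal L_u$ be the output law under $Q_u$. The likelihood ratio of the data under $u$ against $0$ is $\prod_{x'}w_u(x')$. Exactness at $(P,Q_u)$ therefore gives
$$\mathbb E\big[e^D\mathbf 1(\text{output}\in\Omega_u)\,\big|\,a\big]=\int_{\Omega_u}\frac{d\mathcal L_u}{\prod_iw_u(x_i)}\le P^N(\Omega_u).$$
Summing over $u$ and averaging over $a$, we obtain
$$\mathbb E\big[e^D\mathbf 1(\text{output}\ne\bot)\big]\le1.\tag{11}$$

We now show that $D$ is large. For $|y|\le1/2$ we have $y-y^2\le\log(1+y)\le y$. Hence
$$D\ge\rho D_1+\rho D_2-\rho^2(LN+\Gamma),$$
where
$$D_1=\sum_{i\in\mathcal J}\chi(a_{A_i})\,|f_{A_i}(x_i)|,\qquad D_2=\sum_{i\in\mathcal J}u^*_{A_i}\sum_{x'\in A_i}f_{A_i}(x').$$

For a sample from $P^N$, we have $D_1=S\int|f|+O_P(\sqrt N)$, and $\int|f|\ge v$. Exactness gives $\mathcal L_0\le P^N$ for every $a$. So, by (10), the probability that the selector does not abort and $D_1<0.9\,\delta vN$ is $o(1)$.

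Given the data and the output, $D_2$ is a sum of independent terms. The $i$-th term is $\chi(a_{A_i})$ times a known coefficient. That coefficient is at most $n_{A_i}$ in absolute value, and it vanishes unless $n_{A_i}\ge2$. By (8), the conditional mean of $D_2$ is at most $\Gamma$ in absolute value. Its conditional variance is at most $L^2N+\Gamma$. Thus (9) gives $|D_2|\le C_L\epsilon N+O_P(\sqrt N)$.

Since $\rho\to0$ and $\epsilon$ is small, the probability that the selector does not abort and $D<\delta v\rho N/2$ is $o(1)$. With (11), this yields
$$\mathbb P(\text{output}\ne\bot)\le e^{-\delta v\rho N/2}+o(1),$$
which proves (7). ∎

**Remark A.4 (Synthetic points do not help).** Let $|\mathcal Y|\ge2$. Suppose a procedure that may output arbitrary labeled points has error at most $\varepsilon$ on $\mathcal M_\beta$. We turn it into a selector for the instances above.

1. Refine the cells into a fine grid, and label each fine cell by a fair coin.
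2. Move each source point to a uniform position in its fine cell, and give it the label of that cell. This preserves the law of the inputs.
3. Run the procedure. Replace each output point by an unused original source point from the same fine cell, aborting if there is none.

An output in a fine cell with no source point is mislabeled with probability at least $1/2$. Such an output therefore occurs with probability at most $2\varepsilon$. Given everything the procedure sees, the original points are uniform in their fine cells. As the grid is refined, the error of the selector is thus at most $3\varepsilon+o(1)$. So (6) holds for all procedures, with a smaller constant.
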